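# Sharpest Smoothings of Lipschitz Functions Always Exist in Two Variables but Can Fail to Exist in Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a component of an optimization problem is replaced by smooth functions that converge to it locally uniformly, the outer limit of the graphs of their gradients determines the resulting optimality condition. Standard theory bounds this limit by the Clarke subdifferential, but it can be strictly smaller. We determine the dimensions in which a smallest limit always exists. Every locally Lipschitz function of one or two variables has a smoothing whose gradient limit is contained in that of every other smoothing, and we give a formula for the limit. In each dimension $n\ge3$, there are piecewise affine functions without such a smoothing. The obstruction comes from an explicit function of three variables and three of its Clarke subgradients. Among the smoothings with limits inside the Clarke subdifferential, each of the three vectors is avoided by some smoothing, but none avoids all three.

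## 1 Introduction

Smoothing makes nonsmooth problems accessible to gradient-based algorithms. A function can be smoothed in many ways, and the stationary points of the resulting problems need not have the same limits. Which of these limits are forced by the function? Can a function be smoothed once and for all, so that it contributes no avoidable gradient to any problem in which it appears?

In this paper, we study these questions for the components of the composite problem
$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ \varphi(x)=\iota_X(x)+h\big(F(x)\big),\tag{1.1}
$$
where $X$ is nonempty and closed, $h$ is proper, lower semicontinuous, and convex, and $F=(f_1,\dots,f_m)$ is locally Lipschitz continuous. Building on Polak [14], Royset [17] pairs (1.1) with the optimality condition $0\in S(x,y,z)$, where
$$
S(x,y,z)=\{F(x)-z\}\times\big(\partial h(z)-y\big)\times\Big(\sum\nolimits_{i=1}^m y_i\operatorname{con}\partial f_i(x)+N_X(x)\Big).\tag{1.2}
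$$
His conditions for consistent approximations require the subgradients of the approximating components to cluster in the Clarke subdifferentials $\operatorname{con}\partial f_i(x)$. The convex hulls act as a buffer for approximation errors.

This buffer can be larger than necessary. For $f(x)=\big||x_1|+x_2\big|$, a standard example associated with Warga, one has $\operatorname{con}\partial f(0)=[-1,1]^2$. If both absolute values are replaced by $\sqrt{(\cdot)^2+\varepsilon}$, then all gradients lie in the smaller set $\{v\mid |v_1|\le|v_2|\le1\}$. We call a smoothing *sharpest* if its limiting gradients are limiting gradients of every other smoothing.

Our main result is that **every locally Lipschitz function on $\mathbb R^n$ has a sharpest smoothing if and only if $n\le2$.** For $n\le2$, we construct it from obstacle problems and identify its limit. For $n\ge3$, the failure is stable under perturbations with small Lipschitz modulus and occurs for piecewise affine functions. Smoothings that cannot be improved exist in every dimension, but they can have uncountably many different limits.

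Much of the smoothing literature establishes gradient consistency, meaning that limits of gradients are Clarke subgradients [1, 2, 4, 8]; see [6] for recent approximation schemes in composite optimization. Czarnecki and Rifford [5] show that the whole Clarke subdifferential is a graphical limit of gradients. The use of smaller limits goes back to Warga's derivative containers [19]. Intersecting over smoothings, as in the work of Frankowska [9], singles out the vectors that cannot be avoided, and Vichery [18] proves that his homological subdifferential consists of such vectors. These results do not decide whether one smoothing avoids all the avoidable vectors, and we know of no earlier answer.

Our planar construction uses quadratic envelopes as in Lasry and Lions [13], and a saddle-point argument in the spirit of Kneser; see [7]. Zhong [20] minimizes energy between regularized obstacles to approximate monotone Sobolev functions. The three-dimensional obstruction combines Cerf's description of generic families of functions [3] with an elementary splitting argument suggested by the cut-off lemmas of microlocal sheaf theory [12].

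The results are qualitative and give no rates. The negative result concerns one smoothing that must serve several tilts or multipliers. It does not rule out a smoothing tailored to a single unconstrained problem.

Section 2 introduces gradient limits and relates them to consistency. Section 3 treats one and two variables, and Section 4 treats three or more. Section 5 gives examples.

**Terminology.** We follow [16, 17]. Norms are Euclidean and $\mathbb B(x,\rho)$ is a closed ball. *Smooth* means continuously differentiable, *lLc* means locally Lipschitz continuous, and *homogeneous* means positively homogeneous of degree one. The subgradient set $\partial f(x)$ and the normal cone $N_X(x)$ are the general (Mordukhovich) ones. The function $\iota_X$ is zero on $X$ and infinite elsewhere. We write $\operatorname{con}$ for convex hulls, $\operatorname{gph}$ for graphs, and $\operatorname{LimOut}$ for outer limits of sets. Pairs $(\varphi^\nu,S^\nu)$ are *weakly consistent approximations* of $(\varphi,S)$ if $\varphi^\nu$ epi-converges to $\varphi$ and $\operatorname{LimOut}(\operatorname{gph}S^\nu)\subset\operatorname{gph}S$. They are *consistent* if, in addition, $S^\nu$ converges graphically to $S$. The empty set counts as connected.

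## 2 Gradient Limits

We compare smoothings through the limits of their gradients.

**2.1 Definition** (smoothing). A *smoothing* of an lLc function $f:\mathbb R^n\to\mathbb R$ is a sequence of smooth functions $f^\nu:\mathbb R^n\to\mathbb R$ converging to $f$ uniformly on bounded sets. Its *gradient limit* is the set-valued mapping $D$ with
$$
\operatorname{gph}D=\operatorname{LimOut}\,(\operatorname{gph}\nabla f^\nu).
$$
The smoothing is *gradient consistent* if $D(x)\subset\operatorname{con}\partial f(x)$ for all $x$. It *refines* a smoothing with gradient limit $D'$ if $\operatorname{gph}D\subset\operatorname{gph}D'$. It is *minimal* if no smoothing of $f$ has a strictly smaller gradient limit, and *sharpest* if it refines every smoothing of $f$.

**2.2 Proposition** (properties of gradient limits). *For an lLc function $f:\mathbb R^n\to\mathbb R$, the following hold.*

(a) *Every gradient limit satisfies $\partial f(x)\cup-\partial(-f)(x)\subset D(x)$ for all $x$.*

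(b) *Gradient consistent smoothings exist. The gradients of each such smoothing are bounded on bounded sets, uniformly in $\nu$.*

(c) *Let $G\subset\mathbb R^{2n}$ be closed. Suppose that, for every $\nu$ and every compact $C$ disjoint from $G$, there is a smooth $g$ with $|g-f|\le1/\nu$ on $\mathbb B(0,\nu)$ and $C\cap\operatorname{gph}\nabla g=\emptyset$. Then some smoothing has $\operatorname{gph}D\subset G$.*

(d) *Every smoothing is refined by a minimal one. For a minimal smoothing, $\nabla f^\nu$ converges graphically to $D$.*

**Proof.** Item (a) is [16, Cor. 8.47] applied to $f$ and $-f$.

For (b), convolution with mollifiers is gradient consistent [8]. Consider any gradient consistent smoothing, a ball $B$ with center $\bar x$, and a Lipschitz modulus $L$ for $f$ near $B$. For large $\nu$, no $x\in B$ has $\|\nabla f^\nu(x)\|=L+1$. Since $B$ is connected, this norm is either below $L+1$ throughout $B$ or above it throughout $B$. If the latter occurred along a subsequence, that subsequence would violate (a), because $\emptyset\ne\partial f(\bar x)\subset\mathbb B(0,L)$.

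For (c), apply the hypothesis to increasing compact sets $C^\nu$ whose interiors cover the complement of $G$.

For (d), let $G_0$ be the graph of the given gradient limit and let $O_1,O_2,\dots$ be a base of open sets in $\mathbb R^{2n}$. If some gradient limit has its graph in $G_{k-1}\setminus O_k$, let $G_k$ be that graph. Otherwise set $G_k=G_{k-1}$. A compact set disjoint from $G=\bigcap_kG_k$ is disjoint from some $G_k$. Hence (c) yields a smoothing with $\operatorname{gph}D\subset G$.

If a gradient limit $D'$ were strictly smaller than $D$, some $O_k$ would meet $\operatorname{gph}D$ and miss $\operatorname{gph}D'$. By construction $O_k$ would then miss $G_k$, a contradiction. Finally, every subsequence of a minimal smoothing has the same gradient limit, which means graphical convergence. ∎

A sharpest smoothing therefore exists exactly when all minimal smoothings have the same gradient limit. By (b), a sharpest smoothing is gradient consistent.

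Gradient limits can replace the buffer in (1.2). Let $S_D$ be obtained from $S$ by substituting $D_i(x)$ for $\operatorname{con}\partial f_i(x)$. Define $\varphi^\nu$ and $S^\nu$ by (1.1) and (1.2) with $h^\nu$ and $f_i^\nu$ in place of $h$ and $f_i$.

**2.3 Proposition** (consistency with a smaller buffer). *Suppose that proper, lower semicontinuous, convex functions $h^\nu$ epi-converge to $h$, and that $\{f_i^\nu\}$ is a gradient consistent smoothing of $f_i$ with gradient limit $D_i$, $i=1,\dots,m$. Then*
$$
\operatorname{LimOut}(\operatorname{gph}S^\nu)\subset\operatorname{gph}S_D.
$$
*If $h$ is real-valued, then $(\varphi^\nu,S^\nu)$ are weakly consistent approximations of $(\varphi,S_D)$. They are consistent if, in addition, $X=\mathbb R^n$, the smoothing of $f_1$ is minimal, and $f_i^\nu=f_i$ for $i\ge2$.*

**Proof.** Consider points of $\operatorname{gph}S^\nu$ that converge along a subsequence, with first components $x^\nu\to x$. By Proposition 2.2(b), we may assume that each $\nabla f_i^\nu(x^\nu)$ converges, and its limit lies in $D_i(x)$. Moreover, $F^\nu(x^\nu)\to F(x)$, the graph of $N_X$ is closed, and $\partial h^\nu$ converges graphically to $\partial h$ by Attouch's theorem [16, Thm. 12.35]. This gives the inclusion. Epi-convergence for real-valued $h$ follows from [17, Thm. 2.4(a)].

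For the last claim, take a point of $\operatorname{gph}S_D$ formed from $(x,y,z)$, $d\in D_1(x)$, and $e\in\partial h(z)$. Proposition 2.2(d) provides $x^\nu\to x$ with $\nabla f_1^\nu(x^\nu)\to d$. Attouch's theorem provides $(z^\nu,e^\nu)\in\operatorname{gph}\partial h^\nu$ tending to $(z,e)$. With $y$ fixed, these yield points of $\operatorname{gph}S^\nu$ converging to the given point. ∎

No part of $D$ is superfluous. By definition, $v\in D(x)$ exactly when $x$ is a cluster point of nearly stationary points of the tilted functions $f^\nu-\langle v,\cdot\rangle$, with vanishing tolerances.

**2.4 Theorem** (existence of sharpest smoothings). *If $n\le2$, then every lLc function on $\mathbb R^n$ has a sharpest smoothing. If $n\ge3$, then some Lipschitz continuous, piecewise affine function on $\mathbb R^n$ has none.*

**Proof.** See Theorem 3.3 for the first assertion, and Theorem 4.4 with Example 5.2 for the second. ∎

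## 3 Functions of One or Two Variables

A *blow-up* of $f$ at $\bar x$ is a locally uniform limit $\hat f$ of functions
$$
x\mapsto\frac{f(x^\nu+\lambda^\nu x)-f(x^\nu)}{\lambda^\nu},\qquad\text{where }x^\nu\to\bar x,\ \ \lambda^\nu\searrow0.\tag{3.1}
$$
Let $M(\bar x)$ consist of the vectors $v$ for which $\{x\mid\hat f(x)-\langle v,x\rangle<t\}$ is disconnected for some blow-up $\hat f$ at $\bar x$ and some $t\in\mathbb R$. Set
$$
D^\star(\bar x)=\partial f(\bar x)\ \cup\ -\partial(-f)(\bar x)\ \cup\ M(\bar x).\tag{3.2}
$$
Informally, the three sets record minima, maxima, and mountain passes.

**3.1 Proposition** (unavoidable vectors). *In any dimension, every gradient limit $D$ of an lLc function satisfies $D^\star(\bar x)\subset D(\bar x)$.*

**Proof.** By Proposition 2.2(a), it suffices to show that $v\notin D(\bar x)$ implies $v\notin M(\bar x)$. There is $c>0$ such that $\|\nabla f^\mu-v\|\ge2c$ on $\mathbb B(\bar x,c)$ for all large $\mu$.

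Let $\hat f$ be a blow-up as in (3.1). Choose $\mu(\nu)\to\infty$ with $|f^{\mu(\nu)}-f|\le(\lambda^\nu)^2$ on this ball, and put
$$
\psi^\nu(x)=\frac{f^{\mu(\nu)}(x^\nu+\lambda^\nu x)-f(x^\nu)}{\lambda^\nu}-\langle v,x\rangle.
$$
Then $\psi^\nu\to\psi=\hat f-\langle v,\cdot\rangle$ locally uniformly. On any bounded set, $\|\nabla\psi^\nu\|\ge2c$ for large $\nu$.

Take $y,y'\in\{\psi<t\}$. Choose $\delta,T>0$ such that $\psi(y)$, $\psi(y')$, and $\max_{[y,y']}\psi-cT$ are all below $t-2\delta$. Fix $\nu$ so large that $|\psi^\nu-\psi|<\delta$ and $\|\nabla\psi^\nu\|\ge2c$ within distance $T$ of the segment $[y,y']$. There is a $C^\infty$ vector field $V$ with $\|V\|\le1$ and $\langle\nabla\psi^\nu,V\rangle\le-c$ in that region.

Follow its flow for time $T$. The trajectories of $y$ and $y'$, together with the image of the segment, form a path in $\{\psi<t\}$. Thus this set is connected. ∎

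To attain this lower bound, suppose first that $f$ is Lipschitz continuous with modulus $L>0$ and periodic with a cube $\Omega$ as period cell. For $\lambda>0$, define
$$
a_\lambda(x)=\max_y\Big\{f(y)-\frac{\|x-y\|^2}{2\lambda}\Big\}-\lambda L^2,\qquad
b_\lambda(x)=\min_y\Big\{f(y)+\frac{\|x-y\|^2}{2\lambda}\Big\}+\lambda L^2.
$$
These functions are continuous and periodic, and
$$
f-\lambda L^2\le a_\lambda<f<b_\lambda\le f+\lambda L^2.\tag{3.3}
$$
Consider the convex problem, over periodic $H^1$ functions,
$$
\operatorname*{minimize}_g\ \int_\Omega\Big(\tfrac12\|\nabla g(x)\|^2+\frac3\lambda\operatorname{dist}\big(g(x),[a_\lambda(x),b_\lambda(x)]\big)\Big)\,dx.\tag{3.4}
$$

**3.2 Proposition** (obstacle smoothing). *Let $n\le2$ and let $f$ be as just described. Then (3.4) has a minimizer $g_\lambda$, which is smooth and satisfies $a_\lambda\le g_\lambda\le b_\lambda$. If $\lambda^\nu\searrow0$, $x^\nu\to\bar x$, and $\nabla g_{\lambda^\nu}(x^\nu)\to v$, then $v\in D^\star(\bar x)$.*

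**Proof.** We use the interior estimate that bounds the $C^{1,1/2}$ norm of a function on a ball by the sup-norms of the function and its Laplacian on a larger ball [10].

*Step 1: the minimizer.* The functional is convex, continuous, and coercive on periodic $H^1$, so a minimizer $g_\lambda$ exists. Its optimality condition says that, almost everywhere, $\Delta g_\lambda(x)$ equals $3/\lambda$ times a subgradient of $\operatorname{dist}(\cdot,[a_\lambda(x),b_\lambda(x)])$ at $g_\lambda(x)$. Hence $|\Delta g_\lambda|\le3/\lambda$ and $g_\lambda$ is smooth. It is subharmonic on $\{g_\lambda>a_\lambda\}$ and superharmonic on $\{g_\lambda<b_\lambda\}$.

Suppose that $g_\lambda-b_\lambda$ has a positive maximum at $x$, and let $y$ attain the minimum defining $b_\lambda(x)$. Near $x$, one has $\Delta g_\lambda=3/\lambda$, so $g_\lambda$ is $C^\infty$ there. But $g_\lambda-\|\cdot-y\|^2/(2\lambda)$ has a maximum at $x$, which gives $\Delta g_\lambda(x)\le n/\lambda<3/\lambda$. Thus $g_\lambda\le b_\lambda$. Symmetrically, $g_\lambda\ge a_\lambda$.

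*Step 2: passage to a blow-up.* Rescale $f$, $a_{\lambda^\nu}$, $b_{\lambda^\nu}$, and $g_{\lambda^\nu}$ as in (3.1), subtracting $f(x^\nu)$ in each case. Along a subsequence, the first three converge locally uniformly to a blow-up $\hat f$ and its envelopes $a,b$ with parameter one.

The rescaled minimizers are locally bounded by (3.3), and their Laplacians are bounded by $3$. A further subsequence therefore converges locally in $C^1$ to a function $u$. We have $a\le u\le b$ and $\nabla u(0)=v$. Moreover, $u$ is subharmonic on $\{u>a\}$ and superharmonic on $\{u<b\}$.

We need the following fact, valid for $\theta>0$:
$$
y\text{ minimizes }\hat f+\tfrac\theta2\|\cdot-x\|^2\quad\Longrightarrow\quad\theta(x-y)\in\partial f(\bar x).\tag{3.5}
$$
Indeed, after adding $\frac\theta2\|\cdot-x\|^2+\|\cdot-y\|^2$ to the functions (3.1), we find local minimizers $y^\nu\to y$. They give subgradients of $f$ at $x^\nu+\lambda^\nu y^\nu\to\bar x$ that converge to $\theta(x-y)$.

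If $u(x)=b(x)$ and $y$ attains the minimum defining $b(x)$, then $u-\frac12\|\cdot-y\|^2$ has a maximum at $x$. Thus $\nabla u(x)=x-y\in\partial f(\bar x)$. Likewise, $u(x)=a(x)$ implies $\nabla u(x)\in-\partial(-f)(\bar x)$.

*Step 3: critical points.* Suppose that $v\notin D^\star(\bar x)$. Let a tilde indicate subtraction of the affine function $u(0)+\langle v,\cdot\rangle$. By Step 2, every critical point of $\tilde u$ lies in the open set $\{a<u<b\}$, where $\tilde u$ is harmonic.

We claim that $\tilde u$ is not constant on any nonempty open set. Otherwise it is constant on a component of $\{a<u<b\}$. A boundary point of that component would be critical and would lie outside $\{a<u<b\}$. The component is therefore $\mathbb R^n$, and $\hat f-\langle v,\cdot\rangle$ is bounded by (3.3).

In that case, minimizers $y_\theta$ of $\hat f-\langle v,\cdot\rangle+\frac\theta2\|\cdot\|^2$ satisfy $\theta y_\theta\to0$ as $\theta\searrow0$. By (3.5), $v-\theta y_\theta\in\partial f(\bar x)$. Hence $v\in\partial f(\bar x)$, a contradiction that proves the claim.

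Thus $\tilde u$ is harmonic and nonconstant near each of its critical points, one of which is the origin. This is impossible if $n=1$. If $n=2$, it shows that $\tilde u$ has no local maximum.

*Step 4: the set $\{\tilde u<0\}$ is connected.* Completing the square gives
$$
\tilde b(x)=\min_y\big\{\hat f(y)-\langle v,y\rangle+\tfrac12\|x-y-v\|^2\big\}-t
$$
for a constant $t$. Hence $\{\tilde b<0\}$ is a union of open balls, one centered at each point of $v+\{\hat f-\langle v,\cdot\rangle<t\}$. The latter set is connected because $v\notin M(\bar x)$. Thus $\{\tilde b<0\}$ is a connected subset of $\{\tilde u<0\}$.

Suppose that a component $U$ of $\{\tilde u<0\}$ misses $\{\tilde b<0\}$. On $U$ we have $\tilde u<0\le\tilde b$, so $\tilde u$ is superharmonic there, and $\tilde u\ge\tilde b-2L^2\ge-2L^2$. Extending $\tilde u|_U$ by zero gives a bounded superharmonic function on $\mathbb R^2$. Such a function is constant [15], but this one is negative on $U$ and zero at the origin. Consequently, every component meets $\{\tilde b<0\}$, and $\{\tilde u<0\}$ is connected.

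*Step 5: contradiction.* In a conformal coordinate $\omega$ centered at the origin, $\tilde u=\operatorname{Re}\omega^k$ with $k\ge2$. By Step 4, there is a Jordan curve through the origin that leaves along a ray in one negative sector, returns along a ray in another, and otherwise stays in $\{\tilde u<0\}$. Both sides of the curve contain a positive sector near the origin. Thus $\tilde u$ has a positive local maximum inside the curve, contrary to Step 3. ∎

**3.3 Theorem** (sharpest smoothing). *Every lLc function $f:\mathbb R^n\to\mathbb R$ with $n\le2$ has a sharpest smoothing. Its gradients converge graphically to the mapping $D^\star$ in (3.2).*

**Proof.** If $f$ is periodic, Propositions 3.1 and 3.2 show that $\{g_{1/\nu}\}$ is a smoothing with gradient limit exactly $D^\star$.

A general $f$ agrees on any prescribed ball with a periodic Lipschitz function, obtained by multiplying by a cutoff and periodizing. Since $D^\star(x)$ depends only on $f$ near $x$, it follows that $\operatorname{gph}D^\star$ is closed. The functions $g_\lambda$ for these periodic extensions verify the hypothesis of Proposition 2.2(c) with $G=\operatorname{gph}D^\star$. The resulting smoothing is sharpest by Proposition 3.1. Graphical convergence follows from Proposition 2.2(d). ∎

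## 4 Functions of Three or More Variables

Write points of $\mathbb R^3$ as $x=(s,w)\in\mathbb R\times\mathbb C$. Set $\zeta=w$ if $s\ge0$ and $\zeta=e^{-2\pi i/5}w$ if $s<0$. For $\kappa>0$, define
$$
P(s,w)=\operatorname{Re}\big[\zeta(\zeta^2-2s^2)(\zeta^2-3s^2)\big],\qquad
f(s,w)=\frac{P(s,w)}{s^4+\kappa|w|^4},\qquad f(0)=0.\tag{4.1}
$$
Since $\zeta^5=w^5$ and the other terms contain the factor $s^2$, the function $P$ is smooth. Thus $f$ is homogeneous, smooth away from the origin, and Lipschitz continuous. We examine the three vectors
$$
v_p=(p,0),\qquad p\in\{-1,0,1\},
$$
and the tilted functions $f_p(s,w)=f(s,w)-ps$.

On the plane $s=0$, the function $f$ is negative in five sectors. Their central directions are $d_k=e^{(2k-1)\pi i/5}$, $k=1,\dots,5$. The following table lists groups of directions that can be joined within $\{f_p<0\}$ on either side of this plane.

| $p$ | side $s\ge0$ | side $s\le0$ |
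|:---:|:---:|:---:|
| $1$ | $\{2,3,4\},\ \{1,5\}$ | $\{3,5\}$ |
| $0$ | $\{2,4\},\ \{1,5\}$ | $\{3,5\},\ \{1,2\}$ |
| $-1$ | $\{2,4\}$ | $\{3,4,5\},\ \{1,2\}$ |

Let $\Sigma$ be the unit sphere, and let $\mathcal R$ be the open subset of $C^1(\Sigma)$ consisting of the functions with zero as a regular value. We identify functions on $\Sigma$ with their homogeneous extensions. By Euler's identity, membership in $\mathcal R$ means that the extension has no critical point away from the origin.

**4.1 Proposition** (geometry of the example). *For sufficiently small $\kappa>0$ and each $p\in\{-1,0,1\}$, the following hold.*

(a) *If $j,k$ belong to a common group in row $p$ of the table, then a path in the corresponding closed hemisphere joins $(0,d_j)$ to $(0,d_k)$ within $\{f_p<0\}$.*

(b) *The set $\{w\mid f(1,w)<0\}$ joins the tails of the rays in directions $d_2,d_4$, but not those in directions $d_3,d_5$. For $\{w\mid f(-1,w)<0\}$, the two pairs exchange roles.*

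(c) *A path in $\mathcal R$ joins $f_p$ to the linear function $s$.*

(d) *The vector $v_p$ is interior to $\operatorname{con}\partial f(0)$.*

**Proof.** Let $q(w)=w(w^2-2)(w^2-3)$. Its four critical points $\xi_1<\dots<\xi_4$ are real and lie between its roots. Since $q$ is odd, $q(1)=2$, and $|q|\le\sqrt3/4$ on $[\sqrt2,\sqrt3]$,
$$
q(\xi_3)=-q(\xi_2)\ge2,\qquad 0<q(\xi_1)=-q(\xi_4)<1.\tag{4.2}
$$

The zero set of the harmonic function $\operatorname{Im}q$ contains no closed curve and branches only at the points $\xi_j$. It has ten unbounded branches, with asymptotic angles $k\pi/5$. It therefore consists of the real axis and four disjoint arcs through $\xi_1,\dots,\xi_4$, with asymptotic angles $\pm4\pi/5$, $\pm3\pi/5$, $\pm2\pi/5$, and $\pm\pi/5$, respectively. Along each half-arc, $q$ is real and monotone. Consequently:

- the arc through $\xi_2$ joins directions $d_2,d_4$ within $\{\operatorname{Re}q<-1\}$;
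- the arc through $\xi_4$ joins directions $d_1,d_5$ within $\{\operatorname{Re}q<0\}$;
- the half-line $(-\infty,\xi_2]$ joins direction $d_3$ to $\xi_2$ within $\{\operatorname{Re}q<1\}$;
- the arc through $\xi_1$ lies in $\{\operatorname{Re}q>0\}$ and separates $d_3$ from the other directions.

Put $Q_p=P-ps^5$. Then $Q_p(1,w)=\operatorname{Re}q(w)-p$ and $Q_p(-1,w)=\operatorname{Re}q(e^{-2\pi i/5}w)+p$. The rotation raises the labels of the directions by one, modulo five. Radial projection of the first three curves and their rotated copies gives the paths in (a), with $Q_p$ in place of $f_p$. These paths are compact, and
$$
f_p=\frac{Q_p-\kappa ps|w|^4}{s^4+\kappa|w|^4}.\tag{4.3}
$$
Thus (a) holds for small $\kappa$. The first and last curves give (b).

For (c), the restriction of $Q_p$ to $\Sigma$ belongs to $\mathcal R$. This follows from (4.2) off the equator $s=0$, and from $Q_p(0,w)=\operatorname{Re}w^5$ on it. The zero set crosses the equator transversally. A component of $\Sigma\cap\{Q_p<0\}$ that missed the equator would therefore have its closure in an open hemisphere, contrary to the minimum principle for $\operatorname{Re}q$.

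Each component thus contains some $(0,d_k)$. Every row of the table links all five labels, so $\Sigma\cap\{Q_p<0\}$ is connected. Because $Q_p(s,-w)=-Q_{-p}(s,w)$, the set $\Sigma\cap\{Q_p>0\}$ is also connected. Hence the zero set is a single circle.

Replace $Q_p|_\Sigma$ by a $C^1$-close $C^\infty$ function, which preserves these properties. The set where it is nonpositive is a smooth disk, and an isotopy of $\Sigma$ carries this disk onto $\{s\le0\}$; see [11]. The transported function has the same sign as $s$ and has positive $s$-derivative on the equator, so the segment joining it to $s$ lies in $\mathcal R$. By (4.3), $f_p$ is a positive smooth multiple of a $C^1$-small perturbation of $Q_p|_\Sigma$. This proves (c).

For (d), homogeneity implies that $\operatorname{con}\partial f(0)$ contains every gradient of $f$. These include $\nabla f(0,d_k)=(0,-d_k/\kappa)$, so for $\kappa\le1$ it contains the pentagon with vertices $(0,-d_k)$. Also, $\nabla f(1,\xi_j)\to(q(\xi_j),0)$ as $\kappa\searrow0$. By (4.2), the convex hull of the pentagon and the limits for $j=2,3$ contains $v_p$ in its interior. This persists for small $\kappa$. ∎

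We fix such a $\kappa$ for the rest of the paper. Each of the three vectors can be avoided.

**4.2 Proposition** (avoiding one vector). *There is $\sigma>0$ such that, for each $p\in\{-1,0,1\}$, the function (4.1) has a gradient consistent smoothing with $f^\nu=f$ outside $\mathbb B(0,1/\nu)$ and $\operatorname{dist}(v_p,D(x))\ge\sigma$ for all $x$.*

**Proof.** Since $\mathcal R$ is open, the path in Proposition 4.1(c) can be taken polygonal. For $\delta\in(0,1)$, follow the segment from $f_p$ to $\delta f_p$ and then $\delta$ times that path. Parametrize the result, in reverse, by a continuously differentiable map $\tau\mapsto H_\tau\in\mathcal R$, with $H_\tau=\delta s$ for $\tau\le0$ and $H_\tau=f_p$ for $\tau\ge1$.

For small $\delta$, convexity and Proposition 4.1(d) give
$$
v_p+\nabla H_\tau(x)\in\operatorname{con}\partial f(0)\qquad\text{for all }\tau\text{ and }x\ne0.
$$
By compactness, $\|\nabla H_\tau(x)\|\ge\sigma$ for some $\sigma>0$, which we choose common to the three values of $p$.

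Set $f^\nu(0)=0$ and
$$
f^\nu(x)=ps+H_{\tau^\nu(x)}(x),\qquad\text{where }\tau^\nu(x)=1+\tfrac1\nu\ln(\nu\|x\|).
$$
This function is linear near the origin and equals $f$ when $\|x\|\ge1/\nu$. It is smooth and converges uniformly to $f$. Its gradient differs from $v_p+\nabla H_\tau(x)$, evaluated at $\tau=\tau^\nu(x)$, by
$$
\partial_\tau H_\tau(x)\,\frac{x}{\nu\|x\|^2}.
$$
By homogeneity, this term is $O(1/\nu)$ uniformly in $x$. The assertions follow. ∎

The three vectors cannot be avoided together. The proof shows that avoiding them would force four valleys of a planar slice to merge at the same height, and that this would persist under small perturbations.

**4.3 Theorem** (three-vector obstruction). *If $g:\mathbb R^3\to\mathbb R$ is smooth and agrees with the function (4.1) outside a bounded set, then $\nabla g$ takes at least one of the values $v_{-1},v_0,v_1$.*

**Proof.** Suppose not. After replacing $g$ by $g(\rho\,\cdot)/\rho$, we may assume that $g(x)=f(x)$ for $\|x\|\ge1$. The function $g$ is Lipschitz continuous. By compactness and homogeneity,
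$$
\inf_x\|\nabla g(x)-v_p\|>0\qquad\text{for }p\in\{-1,0,1\}.\tag{4.4}
$$

*Step 1: merging levels.* For fixed $s$, one has $g(s,rd_k)=-r/\kappa+O(1)$ as $r\to\infty$. Write $j\sim k$ at $(s,t)$ if the tails of the rays in directions $d_j$ and $d_k$ lie in the same component of $\{w\mid g(s,w)<t\}$. Define
$$
\alpha(s)=\inf\{t\mid3\sim5\text{ at }(s,t)\},\qquad
\beta(s)=\inf\{t\mid2\sim4\text{ at }(s,t)\}.
$$
These numbers are finite. Indeed, any two tails are joined at a sufficiently high level, while $g(s,\cdot)$ is bounded below on the five rays through $-d_k$, which separate the tails. The infima are not attained, since a connecting path is compact.

Changing a slice by at most $\varepsilon$ changes these levels by at most $\varepsilon$. Thus $\alpha$ and $\beta$ are continuous. Proposition 4.1(b) gives
$$
\alpha(-1)<\beta(-1),\qquad\beta(1)<\alpha(1).\tag{4.5}
$$

*Step 2: general position.* Since $\nabla_wf\ne0$ on the equator, there is $R\ge1$ such that $\|\nabla_wg\|$ is bounded away from zero for $|s|\le1$ and $|w|\ge R$.

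We use the following consequence of multijet transversality [3]. Among $C^\infty$ functions on an open subset of $\mathbb R\times\mathbb R^2$, those with these two properties are dense:

- near each critical point of a slice, the slice has the form $\text{const}\pm\omega_1^2\pm\omega_2^2$ or $\text{const}+\omega_1^3\pm\omega_2^2$ in suitable coordinates;
- no slice has three critical points with the same value.

Approximate $g$ in $C^1$ by such a function near the cylinder $\{|s|\le1,\ |w|\le R\}$, and patch it to $f$ with a $C^\infty$ cutoff equal to one near the cylinder. For a sufficiently close approximation, (4.4), (4.5), and the lower bound on $\|\nabla_wg\|$ persist. We call the new function $g$. It still equals $f$ outside a bounded set, and its slices with $|s|\le1$ are $C^\infty$ and have both listed properties.

*Step 3: splitting.* Fix $(\bar s,t)$. Let $K$ be the space of vectors $c\in\mathbb R^5$ whose entries sum to zero over every equivalence class of $\sim$ at $(\bar s,t)$. In terms of the unit vectors $e_k$, a basis for $\{c\mid\sum_kc_k=0\}$ is
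$$
\ell_1=e_3-e_5,\qquad \ell_2=e_1-e_2+e_3-e_5,\qquad \ell_3=e_1-e_2+e_4-e_5,\qquad \ell_4=e_2-e_4.
$$
We claim that $K$ is spanned by a subset of this basis.

Let $E_p^\pm$ be spanned by the differences $e_j-e_k$ for which $j,k$ belong to a common group in row $p$ of the table, on the side $\pm s\ge0$. Reading off the table, we find
$$
E_p^-=\operatorname{span}\{\ell_j\mid j\le2-p\},\qquad E_p^+=\operatorname{span}\{\ell_j\mid j>2-p\}.\tag{4.6}
$$

Consider the open set
$$
W=\{(s,w)\mid g(s,w)-ps<t-p\bar s\}.
$$
By (4.4), there is a bounded $C^\infty$ vector field along which $g-ps$ decreases at a rate bounded away from zero. A loop in $W$ bounds a singular disk in $\mathbb R^3$. The flow keeps the loop in $W$ and eventually carries the whole disk into $W$. Hence $H_1(W)=0$, where homology has real coefficients.

Set $W^\pm=W\cap\{\pm(s-\bar s)\ge0\}$ and $W^0=W^+\cap W^-$. The two halves are manifolds with common boundary $W^0$. The Mayer–Vietoris sequence therefore shows that
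$$
H_0(W^0)\longrightarrow H_0(W^+)\oplus H_0(W^-)\quad\text{is injective.}\tag{4.7}
$$

For large $r$, associate with $c\in\mathbb R^5$ the zero-chain $\sum_kc_k[(\bar s,rd_k)]$. It vanishes in $H_0(W^0)$ exactly when $c\in K$. If $\Gamma$ is a path from Proposition 4.1(a), then $(\bar s,0)+r\Gamma$ lies in the corresponding half $W^\pm$ for large $r$, because $g-ps$ tends to $-\infty$ uniformly on it. Thus vectors in $E_p^\pm$ vanish in $H_0(W^\pm)$.

Take $c\in K$ and write $c=c^++c^-$ with $c^\pm\in E_p^\pm$. Then $c^+$ vanishes in $H_0(W^+)$. Since $c^+=c-c^-$, it also vanishes in $H_0(W^-)$. By (4.7), $c^+\in K$. Applying this for all three values of $p$ and using (4.6), we see that $K$ is invariant under each coordinate projection for the basis $\ell_1,\dots,\ell_4$. This proves the claim.

We deduce that, at every $(s,t)$,
$$
\text{if two different labels are equivalent, then }3\sim5\text{ or }2\sim4.\tag{4.8}
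$$
Indeed, $K$ then contains some $\ell_j$. The cases $j=1$ and $j=4$ give the conclusion directly. If $j=2$ or $j=3$, the class of the label $1$ must contain $2$ or $5$. In the first case, $e_1-e_2=\ell_2-\ell_1$ belongs to $K$, so $\ell_1\in K$. In the second, $e_1-e_5=\ell_3+\ell_4$ belongs to $K$, so $\ell_4\in K$.

*Step 4: contradiction.* By (4.5), there is $s_0\in(-1,1)$ with $\alpha(s_0)=\beta(s_0)=:t_0$. Put $\gamma=g(s_0,\cdot)$. At $(s_0,t_0)$, neither $3\sim5$ nor $2\sim4$ holds. By (4.8), the five tails lie in five different components of $\{\gamma<t_0\}$.

For every $t>t_0$, both $3\sim5$ and $2\sim4$ hold. These pairs of directions interlace, so the connecting curves in the plane intersect. Thus the tails $2,3,4,5$ lie in one component of $\{\gamma<t\}$.

By Step 2, $\gamma$ has at most two critical points at level $t_0$. Cover them by disjoint open sets $O_1,O_2$, possibly empty, such that each $O_j\cap\{\gamma<t_0\}$ has at most two components. The listed local forms permit this.

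For small $\delta>0$, the negative gradient flow of $\gamma$ over unit time maps $\{\gamma<t_0+\delta\}$ into
$$
U=\{\gamma<t_0\}\cup O_1\cup O_2.
$$
Otherwise there would be trajectories in $\{t_0\le\gamma<t_0+\delta\}$, with $\delta\to0$, that end outside $O_1\cup O_2$. Along them, $\int_0^1\|\nabla\gamma\|^2\le\delta$. Their lengths tend to zero, and they contain points at which the gradient tends to zero. The gradient is bounded away from zero outside a compact set, so their endpoints cluster at a critical point of level $t_0$. This is impossible.

Applying the flow to connecting paths shows that the tails $2,3,4,5$ lie in one component of $U$. However, each $O_j$ meets at most two components of $\{\gamma<t_0\}$. A component of $U$ therefore contains at most three of them, a contradiction. ∎

The obstruction passes to higher dimensions and to nearby functions. For $x\in\mathbb R^n$, let $x'$ denote the first three coordinates.

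**4.4 Theorem** (no sharpest smoothing). *Let $n\ge3$ and $\eta=\sigma/9$, with $\sigma$ from Proposition 4.2. Suppose that $\bar f(x)=f(x')+\psi(x)$, where $f$ is given by (4.1) and $\psi:\mathbb R^n\to\mathbb R$ is lLc with Lipschitz modulus at most $\eta$ near the origin. Then the following hold.*

(a) *For each $p\in\{-1,0,1\}$, some smoothing of $\bar f$ has $v'\ne v_p$ for all $v\in D(0)$. If $\psi=0$, it can be chosen gradient consistent.*

(b) *Every gradient consistent smoothing of $\bar f$ has some $v\in D(0)$ with $v'\in\{v_{-1},v_0,v_1\}$.*

(c) *The function $\bar f$ has no sharpest smoothing.*

**Proof.** For (a), add mollifications of $\psi$ to the functions $f^\nu(x')$ from Proposition 4.2. Every $v\in D(0)$ then satisfies $\|v'-v_p\|\ge\sigma-\eta>0$.

For (b), let $\{\bar f^\nu\}$ be gradient consistent and define $g^\nu(x')=\bar f^\nu(x',0)-\psi(0)$ on $\mathbb R^3$. Fix a small $r>0$. On the annulus $r\le\|x'\|\le2r$, gradient consistency and Proposition 2.2(b) imply that, for large $\nu$,
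$$
\|\nabla g^\nu-\nabla f\|\le2\eta,\qquad|g^\nu-f|\le3\eta r.
$$
Choose a smooth cutoff $\chi:\mathbb R^3\to[0,1]$ equal to one on $\mathbb B(0,r)$ and zero outside $\mathbb B(0,2r)$, with $\|\nabla\chi\|\le2/r$. Set $g=f+\chi(g^\nu-f)$.

For $\|x'\|\ge r$, we have $\|\nabla g-\nabla f\|\le8\eta<\sigma$. Proposition 4.2 gives $\|\nabla f-v_p\|\ge\sigma$, so $\nabla g$ avoids the three vectors there. By Theorem 4.3, $\nabla g^\nu$ takes one of these values in $\mathbb B(0,r)$. Since $r$ can be arbitrarily small and the full gradients $\nabla\bar f^\nu$ are locally bounded, a subsequence gives (b).

A sharpest smoothing would be gradient consistent and would refine the three smoothings in (a). This contradicts (b) and proves (c). ∎

## 5 Examples

The first example evaluates the planar formula. The others describe consequences of the obstruction.

**5.1 Example** (nested absolute values). For $f(x)=\big||x_1|+x_2\big|$, the sharpest smoothing has
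$$
D^\star(0)=\{v\mid|v_1|\le|v_2|\le1\}.
$$
Thus the origin is Clarke stationary for $f(x)-x_1/2$, but it is not a cluster point of nearly stationary points under this smoothing.

**Detail.** The smoothing in Section 1 has gradients $(ab,a)$ with $|a|,|b|\le1$. Proposition 3.1 gives one inclusion.

If $|v_1|\le v_2\le1$, then $f\ge\langle v,\cdot\rangle$, so $v\in\partial f(0)$. If $|v_1|<-v_2\le1$, then $f-\langle v,\cdot\rangle$ is nonnegative on the $x_2$-axis and negative at $(\pm1,-1)$. Since $f$ is its own blow-up, $v\in M(0)$. Closedness of $D^\star(0)$ gives the other inclusion. ∎

**5.2 Example** (piecewise affine functions). For every $n\ge3$, there is a homogeneous, Lipschitz continuous, piecewise affine function on $\mathbb R^n$ without a sharpest smoothing.

**Detail.** Divide the faces of $[-1,1]^3$ into equal small squares, and each square into two triangles. Interpolate the function (4.1) linearly on the cones over these triangles.

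As the mesh shrinks, the values and tangential derivatives of the interpolant converge uniformly to those of $f$ on each face. Euler's identity determines the remaining partial derivative, so the full gradients converge uniformly wherever they exist. For a fine mesh, the interpolation error has Lipschitz modulus at most $\eta$. Theorem 4.4 applies to the interpolant, viewed as a function of $x\in\mathbb R^n$. ∎

**5.3 Example** (multipliers of one problem). With $f$ from (4.1), consider
$$
\operatorname*{minimize}_{(s,w)\in\mathbb B(0,1)}\ f(s,w)\quad\text{subject to }s=0.
$$
This is (1.1) with $F(s,w)=(f(s,w),-s)$ and $h(z)=z_1+\iota_{\{0\}}(z_2)$. The three points
$$
(x,y,z)=\big(0,(1,p),0\big),\qquad p\in\{-1,0,1\},
$$
satisfy $0\in S(x,y,z)$. Suppose that only $f$ is approximated. For each of these points, some gradient consistent smoothing prevents it from being a cluster point of near-solutions of $0\in S^\nu(x,y,z)$ with vanishing tolerances. No gradient consistent smoothing does so for all three.

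**Detail.** The points satisfy the optimality condition by Proposition 4.1(d). The point indexed by $p$ is a cluster point of near-solutions exactly when $v_p\in D(0)$. Necessity follows from Proposition 2.3. For sufficiency, keep $y,z$ fixed and take $x^\nu\to0$ with $\nabla f^\nu(x^\nu)\to v_p$ along a subsequence. Now apply Theorem 4.4 with $\psi=0$. ∎

**5.4 Example** (countable collections of smoothings). There is a Lipschitz function on $\mathbb R^3$ with the following property: for any countable collection of its smoothings, some gradient consistent smoothing is refined by no member of the collection. In particular, its minimal smoothings have uncountably many different gradient limits.

**Detail.** Let $\chi$ be a smooth cutoff equal to one on $\mathbb B(0,1)$ and zero outside $\mathbb B(0,2)$. With $f$ from (4.1) and $x^k=(5k,0)$, set
$$
\bar f(x)=\sum\nolimits_{k=1}^\infty(\chi f)(x-x^k).
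$$
Let $D_1,D_2,\dots$ be the gradient limits of the given collection. If the $k$th smoothing is gradient consistent, Theorem 4.4(b), translated to $x^k$, provides $p_k$ with $v_{p_k}\in D_k(x^k)$. Otherwise choose $p_k=0$.

In the $k$th term of $\bar f$, replace $f$ by the smoothing from Proposition 4.2 that avoids $v_{p_k}$. The result is a gradient consistent smoothing of $\bar f$ with $v_{p_k}\notin D(x^k)$ for every $k$. No member of the collection refines it. The last assertion follows from Proposition 2.2(d). ∎
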